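# On Catastrophic Imitation with Latent Confounders: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation from expert trajectories whose context was not recorded. Tennenholtz et al. (2021) showed that, when transitions ignore the context, two experts can produce the same data although each is the worst policy for the other's reward. We prove this in a few lines, using two actions and a fair coin. The proof matches entire trajectory laws, and we determine what remains true when the initial state depends on the context. We also give a direct proof of their companion convergence bound for reinforcement learning, after a necessary correction to the algorithm.

## 1 Introduction

Imitation Learning (IL) treats an expert's behavior as evidence of what should be done. This evidence can mislead when the expert acted on information that is absent from the data, such as a patient's preferences. The learner then sees which actions were taken, but not for whom.

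Tennenholtz et al. (2021) formalized this difficulty in contextual MDPs. Their main result, the Catastrophic Imitation theorem (their Theorem 2), says that such data may fail to distinguish an optimal policy from a worst one. Their proof embeds the actions in the contexts, applies a cyclic shift, and randomizes on the leftover contexts. It then builds two reweighted context distributions and verifies two marginal identities and four extremal ones.

The theorem needs none of this construction. Any two policies that choose their action from the context alone are a best and a worst policy for an evident reward. It remains to make their data agree, and for this it suffices that each policy's action be a fair bit. In effect, the two-context example that those authors give for intuition is already the general case.

This note makes three contributions. (1) We prove the Catastrophic Imitation theorem without computing any stationary distribution. (2) We cover context-dependent initial states, which the original proof does not address, and obtain the best possible loss in value. (3) For Reinforcement Learning (RL) with expert data, we prove convergence of a corrected algorithm by one telescoping sum. This last part is independent of the first two.

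## 2 Preliminaries

**Online Environment.** A contextual MDP has finite or countable sets $\mathcal S,\mathcal X,\mathcal A$ of states, contexts and actions. An episode draws a context $x\sim\rho_o$, which then stays fixed, and a state $s_0\sim\nu(\cdot\mid x)$. Under a policy $\pi$ it continues with $a_t\sim\pi(\cdot\mid s_t,x)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t,x)$. For a reward $r$ with values in $[0,1]$ and a discount $\gamma\in(0,1)$, the value of $\pi$ is

$$v_r(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t,x).$$

We identify a map $f:\mathcal X\to\mathcal A$ with the policy that plays $f(x)$ at every step.

**Confounded Expert Data.** The *data law* of $\pi$ under a context distribution $\rho$ is the law of $(s_0,a_0,s_1,a_1,\dots)$ when $x\sim\rho$. The context is not recorded. The data law determines the marginalized stationary distribution

$$d_\rho^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$

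We say that $\rho$ *covers* $\rho_o$ if $\operatorname{Supp}(\rho_o)\subseteq\operatorname{Supp}(\rho)$.

## 3 Imitation Learning with a Hidden Context

We first recall the two notions of Tennenholtz et al. (2021) that appear in the theorem, in the case of two policies.

**Definition 1.** Policies $\pi_1,\pi_2$ are *non-identifiable* if $d^{\pi_1}_{\rho_1}=d^{\pi_2}_{\rho_2}$ for some context distributions $\rho_1,\rho_2$.

**Definition 2.** They are *catastrophic expert policies* if there are rewards $r_1,r_2$ such that $\pi_i$ maximizes $v_{r_i}$ and minimizes $v_{r_j}$ whenever $\{i,j\}=\{1,2\}$.

Constant rewards satisfy Definition 2 vacuously. We therefore also track the *gap*

$$\min_{i\ne j}\ \big[v_{r_i}(\pi_i)-v_{r_i}(\pi_j)\big]\in[0,1],$$

which is the value lost by following the wrong expert.

### 3.1 Catastrophic Imitation

The first assertion below is the original theorem. Parts (a) and (b) make it quantitative (see Appendix A.1 for the proof).

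**Theorem 1 (Catastrophic Imitation).** *Suppose that $|\mathcal X|\ge|\mathcal A|$ and that $P$ does not depend on the context. Then there are two non-identifiable, catastrophic expert policies. If $|\mathcal A|\ge2$, they can be chosen to have the same data law under a single distribution $\rho$, with the following guarantees.*

*(a) If $\nu$ does not depend on the context, one can have gap $1$ and $\rho\ge\rho_o/2$.*

*(b) For arbitrary $\nu$ and any $x_0\in\mathcal X$, one can have gap $1-\rho_o(x_0)$. For finite $\mathcal X$, the least likely context gives a gap of at least $1-1/|\mathcal X|$.*

Part (a) shows that the largest possible loss occurs even when the data cover $\rho_o$ with density ratio at most $2$.

**Remark 1.** The proof uses $|\mathcal X|\ge|\mathcal A|$ only to ensure that there are two contexts when there are two actions.

### 3.2 Coverage and Prescribed Data

Tennenholtz et al. (2021) assume coverage in their discussion, although Definition 1 does not require it and their construction need not satisfy it. Part (a) provides coverage, whereas part (b) does not. The next result shows that this cannot be avoided.

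**Proposition 1 (Sharpness).** *Let $\mathcal S=\mathcal X$, $s_0=x$ and $s_{t+1}=s_t$, so that $P$ does not depend on the context. If $d^{\pi_1}_{\rho_1}=d^{\pi_2}_{\rho_2}$, then for every reward $r$,*

$$|v_r(\pi_1)-v_r(\pi_2)|\le 1-\rho_o(\operatorname{Supp}(\rho_1)).$$

Hence the gap in (b) cannot be improved in general. If one insists on both coverage and arbitrary $\nu$, the first assertion of Theorem 1 still holds, with $\pi_1=\pi_2$, $\rho=\rho_o$ and constant rewards. Proposition 1 shows that no positive gap can then be guaranteed.

The original proof has a by-product that its statement does not mention: the action frequencies in the data may be prescribed. This also follows without calculation.

**Proposition 2 (Prescribed Frequencies).** *Let $\mathcal A$ be finite with $|\mathcal X|\ge|\mathcal A|\ge2$, and suppose that neither $P$ nor $\nu$ depends on the context. There are two catastrophic expert policies with gap $1$ and the following property. For every distribution $\mu$ on $\mathcal A$, they have the same data law, with action marginal $\mu$, under suitable $\rho_1,\rho_2$. If $\mu$ has full support, so do $\rho_1$ and $\rho_2$.*

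## 4 Using Confounded Expert Data for RL

We turn to the setting in which the reward is available. Let all spaces be finite, write $v=v_r$, and let the expert $\pi^*$ attain the optimal value $v^*$. For $\lambda>0$, define

$$Q=\{d^{\pi^*}_\rho:\rho\text{ a distribution on }\mathcal X\},\qquad h(p)=\min_{q\in Q}D_{KL}(p\,\|\,q),\qquad J(\pi)=v(\pi)-\lambda h(d^\pi_{\rho_o}).$$

Maximizing $J$ is the penalized problem underlying (P2) of Tennenholtz et al. (2021), with the divergence used in their Algorithm 1. The maximum is $J(\pi^*)=v^*$.

Their Theorem 4 asserts that this algorithm converges, but its cost update needs a correction. As printed, it adds an expectation over $(s,a)$, which is a scalar, so a constant cost stays constant. Take one state, one context, two actions, zero reward and a uniform expert. The RL subroutine may then return the same action forever, and $J$ stays $\lambda\log2$ below its maximum.

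We use instead the Follow the Leader rule that their proof invokes, namely the gradient at the running average, and add one pseudo-count. Let $Z$ be the union of the supports of the members of $Q$, and let $m=|Z|$.

> **Algorithm 1 (Follow the Leader with a pseudo-count).**
> Set $N_0\equiv1$ on $Z$, and write $p_k=N_k/(m+k)$. For $k=1,\dots,K$:
>
> 1. Choose $q_k\in\arg\min_{q\in Q}D_{KL}(p_{k-1}\,\|\,q)$.
> 2. Set $c_k=\log(p_{k-1}/q_k)$ on $Z$, and $c_k=+\infty$ elsewhere.
> 3. Set $\pi_k=\texttt{ALG-RL}(r-\lambda c_k)$, $u_k=d^{\pi_k}_{\rho_o}$ and $N_k=N_{k-1}+u_k$.
>
> Return the mixture $\bar\pi$ that follows a uniformly chosen $\pi_k$ in each episode.

The following bound is proved in Appendix A.2.

**Theorem 2 (Convergence).** *If each $\pi_k$ is $\epsilon_k$-optimal for the reward $r-\lambda c_k$, then*

$$v^*-J(\bar\pi)\le\frac1K\sum_{k=1}^K\epsilon_k+\frac{\lambda m}{K}\big(h(p_0)+1+2\log(K+m)\big).$$

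*In particular, for $\epsilon_k=1/\sqrt k$, the output is $\epsilon$-optimal after $K=O(\epsilon^{-2})$ iterations.*

**Remark 2.** The original sample count treats stationary distributions as available and charges $O(\eta^{-2})$ samples for a call of accuracy $\eta$. With that accounting, Theorem 2 gives the same total, $\sum_{k\le K}O(k)=O(\epsilon^{-4})$. The accounting remains an assumption on `ALG-RL`. The costs $c_k$ are not uniformly bounded, and we do not construct such a subroutine.

## 5 Related Work

**Catastrophic Imitation.** The only earlier proof of Theorem 1 known to us is that of Tennenholtz et al. (2021). Indicator rewards, exchanging two actions between two contexts, and the complementary reward $1-r$ all appear in their proof sketch or toy example. What we add is that these suffice for the general theorem, together with the density bound, part (b) and Proposition 1. The proof of Proposition 2 recasts their general construction as a sampling procedure.

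**Causal Inference and Imitation Learning.** Zhang et al. (2020) had already used a hidden fair bit and a parity reward to show that imitation can fail. Ruan et al. (2024) prove an impossibility result for confounded MDPs, and Swamy et al. (2022) give conditions under which a learner can match an expert by using its history. In these works the confounder stays hidden from the learner. Here the learner observes it online.

**Convex Reinforcement Learning.** The original convergence proof combines minimax duality with Lemma 2 of Zahavy et al. (2021). That lemma presupposes bounded costs and a regret bound for the cost player. Our proof uses neither duality nor the lemma. It adapts two known ideas and proves what it needs from each. One is the use of pseudo-counts for entropy objectives (Tiapkin et al., 2023), which comes from prediction under logarithmic loss (Cesa-Bianchi and Lugosi, 2006, Chapter 9). The other is the optimality condition for reverse information projections (Li, 1999).

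## 6 Conclusion

Catastrophic imitation follows from the fact that a fair bit and its complement have the same law. When neither the transitions nor the initial state depend on the context, this gives the largest possible loss under a density ratio of at most $2$. When the initial state reveals the context, a loss is possible only on contexts that the data miss. With access to the reward, a telescoping argument proves convergence of the corrected algorithm.

## Appendix A: Missing Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** For any maps $f,g:\mathcal X\to\mathcal A$, let

$$r(s,a,x)=\mathbf 1\{a=f(x)\ne g(x)\}.\tag{1}$$

This reward ignores the state, and in every context $f$ takes a best action and $g$ a worst one. So $f$ maximizes $v_r$ and $g$ minimizes it, and the reward $1-r$ exchanges their roles. Thus $f,g$ are catastrophic expert policies with gap $\rho_o(f\ne g)$.

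It remains to match the data. If $|\mathcal A|=1$, take $f=g$. Otherwise name two actions $0$ and $1$, fix a context $x_0$, and let $f(x)=\mathbf 1\{x\ne x_0\}$.

(a) Take $g=1-f$. Obtain $\rho$ from $\rho_o/2$ by adding mass until $\{x_0\}$ and its complement each have mass $1/2$. Under $\rho$, both $f(x)$ and $g(x)$ are fair bits. Since $\nu$ and $P$ ignore $x$, both policies generate their data by tossing a fair coin and repeating that action forever.

(b) Take $g=0$ and let $\rho$ be the point mass at $x_0$. Both policies generate their data by repeating action $0$ in context $x_0$. ∎

**Proof of Proposition 1.** Here $d^\pi_\rho(x,a)=\rho(x)\pi(a\mid x,x)$. Summing over $a$ gives $\rho_1=\rho_2$, and so $\pi_1(\cdot\mid x,x)=\pi_2(\cdot\mid x,x)$ for $x\in\operatorname{Supp}(\rho_1)$. The two policies have equal values in these contexts. In any other context their values differ by at most $1$. ∎

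**Proof of Proposition 2.** Let $f:\mathcal X\to\mathcal A$ be onto, and let $g$ be $f$ followed by a permutation of $\mathcal A$ without fixed points. Then $g$ is onto and differs from $f$ everywhere, so (1) gives gap $1$.

To define $\rho_1$, draw $a\sim\mu$ and then draw $x$ from a distribution with support $f^{-1}(a)$. Define $\rho_2$ in the same way from $g$. In both cases the data are generated by drawing $a\sim\mu$ and repeating it forever. If $\mu$ has full support, every context has positive probability under each $\rho_i$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2.** Inner products are sums over $Z$, and operations on vectors are pointwise. We use the conventions $0\log0=0$ and $0\cdot\infty=0$. The set $Q$ is compact and convex, and it contains a vector that is positive on $Z$. Since $p_{k-1}$ is positive on $Z$, the minimizer $q_k$ exists and is also positive there.

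*The expert has nonpositive cost.* Let $d^*=d^{\pi^*}_{\rho_o}\in Q$. The derivative of $D_{KL}(p_{k-1}\,\|\,\cdot)$ at $q_k$ in the direction $d^*-q_k$ equals $1-\langle d^*,p_{k-1}/q_k\rangle$, and it is nonnegative by minimality. Since $\log t\le t-1$, we get $\langle d^*,c_k\rangle\le0$.

The expert therefore has value at least $v^*$ for the reward $r-\lambda c_k$. Because $\pi_k$ is $\epsilon_k$-optimal, $u_k$ is supported on $Z$, so that $p_k$ is again a probability vector on $Z$, and

$$v(\pi_k)-\lambda\langle u_k,c_k\rangle\ge v^*-\epsilon_k.\tag{2}$$

*The costs telescope.* Put $H_k=(m+k)h(p_k)$. Using $q_k$ as a candidate in the definition of $h(p_k)$,

$$H_k\le\Big\langle N_{k-1},\log\frac{p_k}{q_k}\Big\rangle+\Big\langle u_k,\log\frac{p_k}{q_k}\Big\rangle .$$

The first term equals $H_{k-1}-(m+k-1)D_{KL}(p_{k-1}\,\|\,p_k)$, so it is at most $H_{k-1}$. The second equals $\langle u_k,c_k\rangle+\langle u_k,\log(p_k/p_{k-1})\rangle$. Since $p_k/p_{k-1}\le N_k/N_{k-1}$, $N_k\ge N_{k-1}$ and $0\le u_k\le1$,

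$$H_k\le H_{k-1}+\langle u_k,c_k\rangle+\sum_{z\in Z}\log\frac{N_k(z)}{N_{k-1}(z)}.$$

Summing over $k$, with $N_0=1$ and $N_K\le K+m$, gives

$$H_K\le m\,h(p_0)+\sum_{k=1}^K\langle u_k,c_k\rangle+m\log(K+m).\tag{3}$$

*Removing the pseudo-count.* Let $\bar u=\frac1K\sum_k u_k=d^{\bar\pi}_{\rho_o}$, and let $q\in Q$ attain $h(p_K)$. Since $N_K\ge K\bar u$ and $N_K/q\ge1$,

$$H_K+(K+m)\log(K+m)=\Big\langle N_K,\log\frac{N_K}{q}\Big\rangle\ge\Big\langle K\bar u,\log\frac{K\bar u}{q}\Big\rangle\ge Kh(\bar u)+K\log K.$$

Together with (3) and $K\log(1+m/K)\le m$, this yields

$$Kh(\bar u)\le\sum_{k=1}^K\langle u_k,c_k\rangle+m\big(h(p_0)+1+2\log(K+m)\big).$$

Multiply by $\lambda/K$, apply (2), and use $v(\bar\pi)=\frac1K\sum_kv(\pi_k)$ to obtain the stated bound. The last assertion follows from $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. ∎
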